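\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\lm}{\lambda}
\newcommand{\vp}{\varphi}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\dist}{\mathsf d}
\allowdisplaybreaks

\title{\bf Sharp convergence rates of Tsallis entropic regularized
optimal transport for $0<q<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the convergence rate of Tsallis entropic regularized optimal transport in the range $0<q<1$, which was left open by Suguro--Yachimura. Under their hypotheses, with quantization dimension $\beta$, the rate has three regimes, with a transition at $q=\beta/(\beta+1)$, and each is sharp. For absolutely continuous marginals on $\R^d$ we obtain two-term expansions with exact constants for every $0<q<1$. They cover the quadratic cost and nondegenerate twisted $C^2$ costs, and require no regularity of the optimal map. For these costs, the excess transport cost of the regularized plan is of order $\ep^{\gamma}$ with $\gamma>1$, up to a logarithm at $q=d/(d+2)$, where $\gamma$ takes its largest value $1+d/2$.
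\end{abstract}

\section{Introduction}\label{intro}
Optimal transport is usually computed after adding a convex penalty to the transport cost \cite{Cu}. It is therefore important to know how large an error the penalty causes, and how this error depends on the choice of penalty.

Let $(X_1,\mu_1)$ and $(X_2,\mu_2)$ be Polish probability spaces. We write $\Pi$ for the set of their couplings and $P=\mu_1\otimes\mu_2$. Throughout, $c:X_1\times X_2\to[0,\infty)$ is continuous, and $\pi\mapsto\int c\,d\pi$ is finite and narrowly continuous on $\Pi$. The latter holds, for example, if $c(x,y)\le c_1(x)+c_2(y)$ with $c_i\in L^1(\mu_i)$. We compare
\[
 \OT=\inf_{\pi\in\Pi}\int c\,d\pi
 \quad\text{and}\quad
 \OT_{q,\ep}=\inf_{\pi\in\Pi}\Big\{\int c\,d\pi+\ep D_q(\pi,P)\Big\},
\]
where the Tsallis relative entropy of $\pi=\rho P$ is
\begin{equation}\label{Dq}
 D_q(\pi,P)=\frac{H(\pi)-1}{q-1},\qquad H(\pi)=\int\rho^q\,dP .
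\end{equation}
The limit $q\to1$ gives the Kullback--Leibler (KL) divergence.

For the KL divergence, sharp rates for general costs are due to Carlier--Pegon--Tamanini \cite{CPT}. Eckstein--Nutz \cite{EN} treated superlinear divergences by quantization and shadows. We use their hypotheses in the following form. Let $p\ge1$, let $\mu_1,\mu_2$ have finite $p$-th moments, and give $X_1\times X_2$ the $\ell^p$ product metric. For constants $L,C,\beta>0$, we require:
\begin{itemize}
\item[(A)] $|\int c\,d(\pi-\tilde\pi)|\le LW_p(\pi,\tilde\pi)$ for all $\pi,\tilde\pi\in\Pi$;
\item[(Q)] for each $n\ge1$, some probability measure $\mu_2^n$ supported on at most $n$ points satisfies $W_p(\mu_2^n,\mu_2)\le Cn^{-1/\beta}$.
\end{itemize}
In the notation of Suguro--Yachimura \cite{SY}, (A) follows from $(\mathrm A_{L,C})$ and (Q) is $\mathrm{quant}_p(C,\beta)$. The main estimate of \cite{SY} concerns $1<q\le2$ and can be rearranged as
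\begin{equation}\label{SYrate}
 \OT_{q,\ep}-\OT\le\frac{\ep}{1-q}-K_q\,\ep^{1/b},
\end{equation}
where
\[
 b=1+(q-1)\beta,\qquad K_q=\frac{b}{1-q}\Big(\frac{2LC}{\beta}\Big)^{1-1/b}.
\]

Exact constants are known for the quadratic cost. They were found by Pal \cite{Pal} and Conforti--Tamanini \cite{CT} for KL, and by Garriz-Molina--Gonz\'alez-Sanz--Mordant \cite{GGM} for $q=2$. The closest work to ours is that of Cardoso-Perell\'o--Gonz\'alez-Sanz--Nutz \cite{CGN}. It covers all $q\ge1$ when the Brenier potential is $C^2$ with Hessian bounded above and below. Yang \cite{Ya} studies general superlinear penalties, and obtains local limits for densities bounded above and below on convex supports.

All of these results need a superlinear penalty, so they exclude $0<q<1$. For this range there are algorithms \cite{MNPN}, a duality theory on compact spaces \cite{TG}, and a study of the related R\'enyi regularization \cite{BS}. The convergence rate is posed as an open problem in \cite[Section 6]{SY}, and we know of no earlier solution. The aim of this paper is to find this rate, together with its exact constant.

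From now on $0<q<1$. We define $H(\pi)$ and $D_q(\pi,P)$ for every $\pi\in\Pi$ by \eqref{Dq}, where $\rho$ is the density of the absolutely continuous part of $\pi$. Setting $D_q=\infty$ for $\pi\not\ll P$ would give the same value $\OT_{q,\ep}$ (Lemma \ref{lem;relax}). With $\Delta(\pi)=\int c\,d\pi-\OT$, we have
\begin{equation}\label{defG}
 \OT_{q,\ep}-\OT=\frac{\ep}{1-q}-G(\ep),\qquad
 G(\ep)=\sup_{\pi\in\Pi}\Big\{\frac{\ep}{1-q}H(\pi)-\Delta(\pi)\Big\}.
\end{equation}
Since $G\ge0$, the bound $O(\ep)$ is immediate. As in \eqref{SYrate}, all dependence on the cost and on the dimension lies in the second term, and this is the term we determine. We use the notation
\[
 s=\frac q{1-q},\qquad \lm=(s\ep)^{1+s}=(s\ep)^{\frac1{1-q}} .
\]

Our first result holds under the hypotheses of \cite{SY}.

\begin{thm}[Convergence rate]\label{thm;rate}
Assume {\rm(A)} and {\rm(Q)}, and put $\sigma=\frac34q(1-2^{q-1})$. Then, as $\ep\to0$,
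\[
 \OT_{q,\ep}-\OT\le\frac{\ep}{1-q}-(1-o(1))\,R_q(\ep),
\]
where
\[
 R_q(\ep)=\begin{cases}
 K_q\,\ep^{\frac1{1+(q-1)\beta}} & \text{if } \frac\beta{\beta+1}<q<1,\\[4pt]
 (1+\beta)(\beta\sigma)^{1+\beta}(2LC)^{-\beta}\,\ep^{1+\beta}\log_2\frac1\ep & \text{if } q=\frac\beta{\beta+1},\\[4pt]
 s^s(2LC)^{-s}\,\ep^{\frac1{1-q}} & \text{if } 0<q<\frac\beta{\beta+1},
 \end{cases}
\]
and $\log_2$ is the binary logarithm.
\end{thm}

Thus \eqref{SYrate} persists, with asymptotically the same constant, down to $q=\beta/(\beta+1)$, and then a stronger estimate takes over. All three orders are sharp. In fact, the worst case over Lipschitz costs can be found for each individual marginal and each $\ep$, up to the factor $2^s$. Let $\dist$ be the metric of $X_2$ and set
\[
 \Phi(\ep)=\int\inf_{a>0}\Big\{a+\frac\lm s\int\big(a+L\dist(y,y')\big)^{-s}d\mu_2(y')\Big\}\,d\mu_2(y).
\]

\begin{thm}[Sharpness]\label{thm;sharp}
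If $c(x,\cdot)$ is $L$-Lipschitz for every $x$, then $G(\ep)\ge2^{-s}\Phi(\ep)$ for all $\ep>0$. If $X_1=X_2$, $\mu_1=\mu_2$ and $c=L\dist$, then
\[
 2^{-s}\Phi(\ep)\le G(\ep)\le\Phi(\ep).
\]
If, in the latter case, $\mu_2(B(y,r))\le C'r^\beta$ for all balls, then $G(\ep)=O(R_q(\ep))$.
\end{thm}

Every Ahlfors $\beta$-regular probability measure satisfies both this ball condition and (Q). Hence no order in Theorem \ref{thm;rate} can be improved, for any $\beta>0$.

At the scale $\ep^{1/(1-q)}$, the limit can be identified for all costs and marginals. Let $\mathcal A$ be the set of pairs $(\vp,\psi)\in L^1(\mu_1)\times L^1(\mu_2)$ of Borel functions with values in $[-\infty,\infty)$ such that $\vp\oplus\psi\le c$ everywhere. Here $(\vp\oplus\psi)(x,y)=\vp(x)+\psi(y)$. Put
\[
 \delta(\vp,\psi)=\OT-\int\vp\,d\mu_1-\int\psi\,d\mu_2\ge0 .
\]
The pairs with $\delta=0$ are the Kantorovich potentials. We use the conventions $0^{-s}=\infty$ and $\inf\emptyset=\infty$.

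\begin{thm}[Limit for general costs]\label{thm;limit}
As $\ep\downarrow0$, the quotient $sG(\ep)/\lm$ increases to
\[
 \mathcal I_s=\inf\Big\{\int(c-\vp\oplus\psi)^{-s}\,dP:\ (\vp,\psi)\in\mathcal A,\ \delta(\vp,\psi)=0\Big\}\in(0,\infty].
\]
The infimum is attained whenever it is finite.
\end{thm}

Finally, we give exact constants in all regimes. Let $\mu_1=f\,dx$ and $\mu_2=g\,dy$ on $\R^d$. We consider three settings. In each of them the optimal plan is induced by a map $T$, and we define an exponent $\alpha$ and a weight $w$.
\begin{itemize}
\item[(a)] $c(x,y)=\|x-y\|^r$ for a norm $\|\cdot\|$ and $r>0$, and $f=g$ has a finite $r$-th moment. Here $\alpha=d/r$ and $w=\kappa f$, with $\kappa=\int e^{-\|h\|^r}dh$.
\item[(b)] $c(x,y)=|x-y|^2/2$, and $f,g$ have finite second moments. Here $\alpha=d/2$ and $w=\kappa\sqrt{f\cdot g\circ T}$, with $\kappa=(2\pi)^{d/2}$.
\item[(c)] $f,g$ are bounded and have compact supports $X_1,X_2$. The cost is $C^2$ near $X_1\times X_2$, with $\det D^2_{xy}c\ne0$. For $x\in X_1$ and $y\in X_2$, the maps $\nabla_xc(x,\cdot)$ and $\nabla_yc(\cdot,y)$ are injective on $X_2$ and $X_1$, respectively. Here $\alpha=d/2$ and
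\[
 w(x)=(2\pi)^{d/2}\Big(\frac{f(x)\,g(Tx)}{|\det D^2_{xy}c(x,Tx)|}\Big)^{1/2}.
\]
\end{itemize}
Setting (c) includes $|x-y|^r$ for every positive $r\neq1$ when the supports are disjoint. Put $q_*=\alpha/(\alpha+1)$, so that $q>q_*$ means $s>\alpha$. Define
\[
 \theta=\frac1{1+(s-\alpha)_+},\qquad
 \Lambda=\int\Big(\frac{\Gamma(1+s-\alpha)}{\Gamma(1+s)}\,w\Big)^{\theta}d\mu_1\quad(\text{for }s\ge\alpha).
\]

\begin{thm}[Exact asymptotics]\label{thm;exact}
In each of {\rm(a)}, {\rm(b)}, {\rm(c)}, assume that $f,g\in L^{1+\theta}(\R^d)$. Then, as $\ep\to0$,
\[
 \OT_{q,\ep}-\OT=\frac\ep{1-q}-(1+o(1))\times
 \begin{cases}
 \dfrac{\Lambda}{1-\theta}\,(s\ep)^{\frac1{1+(q-1)\alpha}} & \text{if } q_*<q<1,\\[10pt]
 (1+\alpha)\Lambda\,(\alpha\ep)^{1+\alpha}\log\dfrac1\ep & \text{if } q=q_*,\\[10pt]
 s^s\,\mathcal I_s\,\ep^{\frac1{1-q}} & \text{if } 0<q<q_*,
 \end{cases}
\]
and the constants are positive and finite.
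\end{thm}

\begin{cor}\label{cor;cost}
Under the assumptions of Theorem \ref{thm;exact}, any minimizers $\pi_\ep$ of $\OT_{q,\ep}$ satisfy
\[
 \int c\,d\pi_\ep-\OT\sim(\gamma-1)G(\ep),\qquad
 \gamma=\frac\theta{1-q}=\frac{1}{\max\{1+(q-1)\alpha,\ 1-q\}} .
\]
\end{cor}

\begin{rem}
In \cite{SY}, KL is found to converge fastest among $1\le q\le2$. For the quadratic cost, the excess transport cost of the KL plan is of order $\ep$ under mild assumptions \cite{MS}. By Corollary \ref{cor;cost}, every $q<1$ gives a smaller order in $\ep$. The exponent $\gamma$ is not monotone in $q$: its maximum $1+d/2$ is attained at $q=d/(d+2)$. This value is familiar as the threshold for a finite second moment of the Barenblatt profile of the fast diffusion equation.
\end{rem}

\begin{rem}
The sharpness example of \cite{SY} is the uniform distribution on $[0,1]^d$ with the $\ell^1$ cost. It belongs to {\rm(a)}, with $\alpha=d$ and $w=2^d$. For instance, $d=1$ and $q=1/2$ give
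$\OT_{1/2,\ep}=2\ep-(4+o(1))\ep^2\log(1/\ep)$.
\end{rem}

Section \ref{prelim} provides a dual formula for $G$ and two constructions of couplings. Theorems \ref{thm;rate}, \ref{thm;sharp} and \ref{thm;limit} are proved in Sections \ref{sec;rate}, \ref{sec;sharp} and \ref{sec;limit}. Section \ref{sec;exact} contains the proofs of Theorem \ref{thm;exact} and Corollary \ref{cor;cost}.

\section{Preliminaries}\label{prelim}
The set $\Pi$ is convex and narrowly compact. We fix an optimal plan $\pi^*$ for $\OT$. We shall often use Young's inequality in the form
\begin{equation}\label{young}
 \frac\ep{1-q}\rho^q\le t\rho+\frac\lm s\,t^{-s}\qquad(\rho\ge0,\ t>0),
\end{equation}
in which equality holds for $\rho=\lm t^{-1-s}$.

\subsection{Relaxation and duality}
Duality for divergences of linear growth is studied in \cite{TG}. We include a proof of the version needed here, since our spaces may be noncompact. Let $\mathcal H$ be the set of bounded continuous functions $h$ on $X_1\times X_2$ with $\inf h>0$.

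\begin{lem}\label{lem;relax}
For every $\pi\in\Pi$,
\begin{equation}\label{varH}
 \frac\ep{1-q}H(\pi)=\inf_{h\in\mathcal H}\Big\{\int h\,d\pi+\frac\lm s\int h^{-s}dP\Big\}.
\end{equation}
The problem $\OT_{q,\ep}$ has a minimizer, and its value does not change if only couplings $\pi\ll P$ are admitted.
\end{lem}

\begin{proof}
Write $\pi=\rho P+\pi^\perp$ with $\pi^\perp\perp P$. The inequality $\le$ in \eqref{varH} follows from \eqref{young}. For the converse, let $h_N=1/N$ on a $P$-null set carrying $\pi^\perp$. Elsewhere, let $h_N$ minimize the right side of \eqref{young} over $t\in[1/N,N]$. These minima decrease to $\ep\rho^q/(1-q)$ and are at most $\rho+\lm/s$. Hence the expression in braces, evaluated at $h_N$, tends to the left side of \eqref{varH}. Approximating $h_N$ in $L^1(\pi+P)$ by continuous functions with values in $[1/N,N]$ proves \eqref{varH}. In particular $H$ is upper semicontinuous, so a minimizer exists.

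For the last claim we use a block approximation, as in \cite{CDPS}. Partition $X_2$ into countably many Borel sets $B_k$ of diameter at most $1/n$. On each $X_1\times B_k$, replace $\pi^\perp$ by the product measure with the same marginals. The resulting measures $\pi^\perp_n\ll P$ have the marginals of $\pi^\perp$ and converge narrowly to it. Thus the cost of $\rho P+\pi_n^\perp\in\Pi$ tends to that of $\pi$, while $H(\rho P+\pi^\perp_n)\ge H(\pi)$.
\end{proof}

\begin{lem}[Duality]\label{lem;dual}
For every $\ep>0$,
\[
 G(\ep)=\inf_{(\vp,\psi)\in\mathcal A}\Big\{\delta(\vp,\psi)+\frac\lm s\int(c-\vp\oplus\psi)^{-s}dP\Big\}.
\]
\end{lem}

\begin{proof}
For $(\vp,\psi)\in\mathcal A$ and $\pi\in\Pi$ we have $\int(c-\vp\oplus\psi)\,d\pi=\Delta(\pi)+\delta(\vp,\psi)$. Integrating \eqref{young} with $t=c-\vp\oplus\psi$ therefore gives $\le$.

Next, insert \eqref{varH} into \eqref{defG}. The resulting function is affine and continuous in $\pi$, and convex and continuous in $h$ for the uniform norm. Since $\Pi$ is compact, Sion's minimax theorem \cite{Si} gives
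\[
 G(\ep)=\inf_{h\in\mathcal H}\Big\{\OT-\inf_{\pi\in\Pi}\int(c-h)\,d\pi+\frac\lm s\int h^{-s}dP\Big\}.
\]
By Kantorovich duality \cite[Theorem 5.10]{Vi}, the inner infimum is the supremum of $\int\vp\,d\mu_1+\int\psi\,d\mu_2$ over bounded continuous pairs with $\vp\oplus\psi\le c-h$. Such a pair lies in $\mathcal A$ and satisfies $(c-\vp\oplus\psi)^{-s}\le h^{-s}$. This gives $\ge$.
\end{proof}

\subsection{Shadows and exchanges}
The first construction is the double shadow of Eckstein--Nutz. One takes the shadow of $\pi^*$ on $(\mu_1,\mu_2^n)$, and then the shadow of the result on $(\mu_1,\mu_2)$. Applied to the divergence $D_2$, \cite[Lemmas 2.3(i) and 2.5]{EN} give the following statement; see also \cite[Section 4]{SY}.

\begin{lem}[\cite{EN}]\label{lem;shadow}
Assume {\rm(Q)}. For every $n\ge1$ there is $\pi_n=\rho_nP\in\Pi$ with
$W_p(\pi_n,\pi^*)\le2Cn^{-1/\beta}$ and $\int\rho_n^2\,dP\le n$.
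\end{lem}

In the second construction, pairs of points of $\pi^*$ exchange their destinations. The idea of completing a symmetric subcoupling appears in \cite{CGN} for $q\ge1$. For $q<1$, the unused mass can simply stay on $\pi^*$. For $z=(x,y)$ and $z'=(x',y')$, set
\[
 S(z,z')=\tfrac12\big[c(x,y')+c(x',y)-c(x,y)-c(x',y')\big].
\]
We also put
\[
 \Psi(t,a)=(t+a)^{-s}\Big(\frac a{t+a}+\frac1s\Big).
\]

\begin{lem}\label{lem;exchange}
Let $B\subset X_1\times X_2$ and $a:B\to[0,\infty)$ be Borel. Let $\bar S:B\times B\to[0,\infty)$ be symmetric and Borel, with $\bar S\ge S$. Suppose that
\[
 \lm\int_B\big(a(z)+\bar S(z,z')\big)^{-1-s}d\pi^*(z')\le1\qquad\text{for all }z\in B.
\]
Then
\[
 G(\ep)\ge\lm\int_B\int_B\Psi\big(\bar S(z,z'),\max\{a(z),a(z')\}\big)\,d\pi^*(z')\,d\pi^*(z).
\]
\end{lem}

\begin{proof}
Put $m=\max\{a(z),a(z')\}$. Let $k=\lm(\bar S+m)^{-1-s}$ on $B\times B$ and $k=0$ elsewhere. The kernel $k$ is symmetric, and $\bar k(z):=\int k(z,z')\,d\pi^*(z')\le1$. Therefore
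\[
 \omega=k\,\pi^*\otimes\pi^*+(\mathrm{id},\mathrm{id})_\#\big((1-\bar k)\pi^*\big)
\]
is a symmetric coupling of $\pi^*$ with itself. Its image $\pi$ under $(z,z')\mapsto(x,y')$ lies in $\Pi$. By symmetry,
\[
 \Delta(\pi)=\int S\,d\omega\le\int\bar Sk\,d(\pi^*\otimes\pi^*).
\]
The same map sends $\pi^*\otimes\pi^*$ to $P$. So the density of the absolutely continuous part of $\pi$ is at least the conditional expectation of $k$ given $(x,y')$. Jensen's inequality yields $H(\pi)\ge\int k^q\,d(\pi^*\otimes\pi^*)$. Finally, the equality case of \eqref{young} shows that $\frac\ep{1-q}k^q-\bar Sk=\lm\Psi(\bar S,m)$ almost everywhere on $B\times B$.
\end{proof}

\section{Convergence rate for $0<q<1$}\label{sec;rate}
Above the threshold we use one shadow, as in \cite{EN,SY}. Below it we move only a small part of the mass. At the threshold we mix shadows of logarithmically many scales and show that their contributions add up.

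\begin{proof}[Proof of Theorem \ref{thm;rate}]
Put $M=2LC$. By (A), Lemma \ref{lem;shadow} and Jensen's inequality,
\[
 \Delta(\pi_n)\le Mn^{-1/\beta},\qquad
 H(\pi_n)=\int\rho_n^{q-1}d\pi_n\ge\Big(\int\rho_n\,d\pi_n\Big)^{q-1}\ge n^{q-1}.
\]

Let $q>\beta/(\beta+1)$, so that $0<b<1$. Taking $n=\lceil(M/(\beta\ep))^{\beta/b}\rceil$, we get
\[
 G(\ep)\ge\frac{\ep\,n^{q-1}}{1-q}-Mn^{-1/\beta}=(1+o(1))K_q\,\ep^{1/b}.
\]

Let $q<\beta/(\beta+1)$. For small $\ep$ we have $m:=\lm M^{-1-s}\le1$. The coupling $(1-m)\pi^*+m\pi_1$ gives
\[
 G(\ep)\ge\frac{\ep\,m^q}{1-q}-Mm=\frac\lm sM^{-s}=R_q(\ep).
\]

Finally, let $q=\beta/(\beta+1)$, that is, $s=\beta$. Put
\[
 \lm'=(\beta\sigma\ep)^{1+\beta},\qquad m_j=\lm'M^{-1-\beta}2^{j/\beta},\qquad t_j=2^jm_j\qquad(j\ge0).
\]
Let $J$ be the largest integer with $\sum_{j<J}m_j\le1$. Then $J\sim\beta(1+\beta)\log_2(1/\ep)$. Consider
\[
 \pi=\Big(1-\sum_{j<J}m_j\Big)\pi^*+\sum_{j<J}m_j\pi_{2^j},
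\]
and let $\rho$ be the density of its absolutely continuous part. We have $\rho\ge m_j\rho_{2^j}$ for $j<J$, and $\min\{u,t\}\ge u-u^2/(4t)$ for $u\ge0$ and $t>0$. Hence
\[
 \int\min\{\rho,t\}\,dP\ge m_j-\frac{m_j^22^j}{4t}\ge\frac34m_j\qquad(t\ge t_j).
\]
Now use the identity $\rho^q=q(1-q)\int_0^\infty\min\{\rho,t\}\,t^{q-2}dt$. The intervals $[t_j,2t_j)$ are disjoint, so
\[
 H(\pi)\ge\sigma\sum_{j<J}m_jt_j^{q-1}=\sigma\sum_{j<J}2^{-j}t_j^q .
\]
Since $t_j=\lm'(M2^{-j/\beta})^{-1-\beta}$, the equality case of \eqref{young}, with $\sigma\ep$ in place of $\ep$, gives
\[
 G(\ep)\ge\sum_{j<J}2^{-j}\Big(\frac{\sigma\ep}{1-q}t_j^q-M2^{-j/\beta}t_j\Big)
 =J\,\frac{\lm'}\beta M^{-\beta}\sim R_q(\ep).\qedhere
\]
\end{proof}

\section{Sharpness of the convergence rate}\label{sec;sharp}
No doubling property of $\mu_2$ is needed below, because the minimizing $a$ in the definition of $\Phi$ is a Lipschitz function of $y$.

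\begin{proof}[Proof of Theorem \ref{thm;sharp}]
Write $t=L\dist(y,y')$. The Lipschitz assumption gives $S(z,z')\le t$. Let $a(y)$ be the least $a\ge0$ such that
\[
 \lm\int(a+t)^{-1-s}d\mu_2(y')\le1 .
\]
It exists by monotone convergence, and equality holds if $a(y)>0$. The triangle inequality shows that $a(y)+L\dist(y,y')$ is admissible at the point $y'$. Hence $m=\max\{a(y),a(y')\}$ satisfies $a(y)\le m\le a(y)+t$. It follows that
\[
 t+m\le2(t+a(y)),\qquad \frac m{t+m}\ge\frac{a(y)}{t+a(y)},
\]
and so $\Psi(t,m)\ge2^{-s}\Psi(t,a(y))$ almost everywhere. Moreover, whether or not $a(y)$ vanishes,
\[
 \lm\int\Psi(t,a(y))\,d\mu_2(y')=a(y)+\frac\lm s\int(a(y)+t)^{-s}d\mu_2(y').
\]
The right side is at least the infimum in the definition of $\Phi$. Lemma \ref{lem;exchange}, with $B=X_1\times X_2$ and $\bar S=t$, gives $G\ge2^{-s}\Phi$.

Now let $\mu_1=\mu_2$ and $c=L\dist$, so that $\OT=0$. Given $\eta>0$, choose measurably a positive rational $\tilde a(y)$ that attains the infimum in $\Phi$ up to $\eta$. Then $\tilde a\le1+\lm/s+\eta$. Lemma \ref{lem;dual}, applied to $(0,-\tilde a)$, gives $G\le\Phi+\eta$. Thus $G\le\Phi$.

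Under the ball condition,
\[
 \int(a+t)^{-s}d\mu_2(y')\le s\int_0^\infty(a+u)^{-1-s}\min\{1,C'(u/L)^\beta\}\,du .
\]
As $a\to0$, this is $O(a^{\beta-s})$, $O(\log\frac1a)$ or $O(1)$, according as $s>\beta$, $s=\beta$ or $s<\beta$. Choosing $a=\lm^{1/(1+(s-\beta)_+)}$ gives $\Phi(\ep)=O(R_q(\ep))$.
\end{proof}

\section{The limit for general costs and marginals}\label{sec;limit}
We use Koml\'os' theorem \cite{Ko}: a bounded sequence in $L^1$ of a finite measure has a subsequence whose Ces\`aro means converge almost everywhere to an integrable function.

\begin{proof}[Proof of Theorem \ref{thm;limit}]
By Lemma \ref{lem;dual},
\[
 \frac{sG(\ep)}\lm=\inf_{\mathcal A}\Big\{\frac s\lm\,\delta(\vp,\psi)+\int(c-\vp\oplus\psi)^{-s}dP\Big\}.
\]
As $\lm\downarrow0$, this increases to a limit $\ell\le\mathcal I_s$. We may suppose that $\ell<\infty$. Then there are $(\vp_n,\psi_n)\in\mathcal A$ with
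\[
 \delta_n:=\delta(\vp_n,\psi_n)\to0,\qquad \limsup_{n}\int(c-\vp_n\oplus\psi_n)^{-s}dP\le\ell .
\]
Normalize them by $\int\vp_n\,d\mu_1=0$. Integrating $\vp_n\oplus\psi_n\le c$ in one variable gives
\[
 \vp_n(x)\le\int c(x,y)\,d\mu_2(y)+\delta_n,\qquad \psi_n(y)\le\int c(x,y)\,d\mu_1(x).
\]
Both sequences have integrable majorants and bounded integrals, so they are bounded in $L^1$.

Apply Koml\'os' theorem on the disjoint union of $X_1$ and $X_2$. The Ces\`aro means of a subsequence converge almost everywhere to an integrable pair $(\vp,\psi)$. We set these functions equal to $-\infty$ on the exceptional sets, so that $(\vp,\psi)\in\mathcal A$. Fatou's lemma, used with the majorants, gives $\delta(\vp,\psi)\le0$. Convexity of $t^{-s}$ and Fatou's lemma give $\int(c-\vp\oplus\psi)^{-s}dP\le\ell$. Hence $\mathcal I_s=\ell$ and the infimum is attained. It is positive because $c-\vp\oplus\psi$ is finite $P$-almost everywhere.
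\end{proof}

\section{Exact asymptotics of the regularized optimal transport}\label{sec;exact}
As in \cite{GGM,CGN}, we bound one side by perturbing the Kantorovich potentials and the other by spreading $\pi^*$ along a local profile. Two difficulties arise here. The profile has heavy tails, and the singular set of $T$ might contribute to the dual integral. We handle both through the formula
\begin{equation}\label{gamma}
 t^{-\nu}=\frac1{\Gamma(\nu)}\int_0^\infty\tau^{\nu-1}e^{-\tau t}\,d\tau\qquad(\nu>0).
\end{equation}
It has the following standard consequence. Let $\mathfrak m$ be a finite measure and let $F\ge0$ satisfy $\tau^\alpha\int e^{-\tau F}d\mathfrak m\to w_0\in(0,\infty)$ as $\tau\to\infty$. Then $\int F^{-\nu}d\mathfrak m<\infty$ for $0<\nu<\alpha$, and as $a\downarrow0$,
\begin{equation}\label{abel}
 \int(a+F)^{-\nu}d\mathfrak m\sim
 \begin{cases}
 w_0\,\dfrac{\Gamma(\nu-\alpha)}{\Gamma(\nu)}\,a^{\alpha-\nu} & \text{if }\nu>\alpha,\\[10pt]
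 \dfrac{w_0}{\Gamma(\alpha)}\log\dfrac1a & \text{if }\nu=\alpha .
 \end{cases}
\end{equation}

\subsection{The duality gap near the optimal plan}
We fix Kantorovich potentials as follows (see \cite[Chapters 5, 9 and 10]{Vi}). In (a), we take $\vp=\psi=0$ and $T=\mathrm{id}$. In (b), we take $\vp=|x|^2/2-\phi$ and $\psi=|y|^2/2-\phi^*$, where $T=\nabla\phi$ is the Brenier map. In (c), we take a continuous pair with
\[
 \vp(x)=\min_{y\in X_2}\{c(x,y)-\psi(y)\},\qquad \psi(y)=\min_{x\in X_1}\{c(x,y)-\vp(x)\}.
\]
These formulas define locally semiconcave functions near $X_1$ and $X_2$. In all cases, put $E=c-\vp\oplus\psi\ge0$.

In (b) and (c), if $E(x,y)=0$ and $\vp$ is differentiable at $x$, then $\nabla\vp(x)=\nabla_xc(x,y)$, which determines $y=Tx$. The same holds with the variables exchanged. So in all three settings there is a Borel set $\Omega\subset\{f>0\}$ of full $\mu_1$-measure such that each $x\in\Omega$ is the only zero of $E(\cdot,Tx)$ in $X_1$. In particular $T$ is injective on $\Omega$. We identify $x\in\Omega$ with $(x,Tx)$, so that
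\begin{equation}\label{SE}
 2S(x,x')=E(x',Tx)+E(x,Tx')\ge E(x',Tx).
\end{equation}

\begin{lem}\label{lem;local}
Let $u:\R^d\to[0,1]$ be Borel. For $\mu_1$-a.e.\ $x$, both $F=E(\cdot,Tx)$ and $F=S(x,\cdot)$ satisfy
\[
 \lim_{\tau\to\infty}\tau^\alpha\int e^{-\tau F}u\,d\mu_1=u(x)w(x).
\]
\end{lem}

\begin{proof}
In (a) we have $F(x')=\|x'-x\|^r$, and the claim holds at the Lebesgue points of $uf$.

Consider (b) and (c). By Alexandrov's theorem \cite[Theorem 14.25]{Vi}, at $\mu_1$-a.e.\ $x\in\Omega$ the function $\vp$ has a second-order expansion and $\nabla\vp$ has the corresponding first-order expansion. Put $Q_x=D^2_{xx}c(x,Tx)-D^2\vp(x)$. Since $x$ is a local minimum point of $c(\cdot,Tx)-\vp$, we have $Q_x\ge0$ and
\begin{equation}\label{taylor}
 F(x')=\tfrac12(x'-x)\cdot Q_x(x'-x)+o(|x'-x|^2)
\end{equation}
for $F=E(\cdot,Tx)$.

If $x'\to x$ in $\Omega$, then $Tx'\to Tx$. In (b) this follows from $T=\mathrm{id}-\nabla\vp$, and in (c) from compactness and the uniqueness of the zero of $E(x,\cdot)$. Expanding the identity $\nabla\vp(x')=\nabla_xc(x',Tx')$, we see that $T|_\Omega$ is differentiable at $x$, with
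\[
 -D^2_{xy}c(x,Tx)\,DT(x)=Q_x .
\]
Also,
\[
 2S(x,x')=-(x'-x)\cdot\big(D^2_{xy}c(x,Tx)+o(1)\big)(Tx'-Tx).
\]
Thus \eqref{taylor} holds on $\Omega$ for $F=S(x,\cdot)$ as well.

An injective, approximately differentiable map that sends $f\,dx$ to $g\,dy$ satisfies $f=g(T)|\det DT|$ $\mu_1$-a.e.\ \cite[Lemma 5.5.3]{AGS}. Hence, for $\mu_1$-a.e.\ $x$, the matrix $Q_x$ is positive definite and
\[
 w(x)=(2\pi)^{d/2}f(x)(\det Q_x)^{-1/2}.
\]
Outside any neighborhood of $x$, the function $E(\cdot,Tx)$ is bounded away from zero, by convexity in (b) and by compactness in (c). By \eqref{SE}, so is $S(x,\cdot)$. This region therefore contributes nothing to the limit. Given $\eta\in(0,1)$, on a small neighborhood of $x$ the function $F$ lies between $1-\eta$ and $1+\eta$ times the quadratic term in \eqref{taylor}. Gaussian averages of $uf$ converge at its Lebesgue points, so the claim follows on letting $\eta\to0$.
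\end{proof}

The main step is to integrate this pointwise limit. For Borel functions $u,v$ with values in $[0,1]$, put
\[
 W_\tau(y)=\tau^\alpha\int e^{-\tau E(x,y)}u(x)\,d\mu_1(x),\qquad
 I_\tau(u,v)=\int W_\tau v\,d\mu_2 .
\]
We write $\|\cdot\|_2$ for the norm of $L^2(\R^d,dx)$.

\begin{prop}\label{prop;global}
In {\rm(a)} and {\rm(b)}, suppose that $uf,vg\in L^2(\R^d)$. Then $I_\tau(u,v)\le\kappa\|uf\|_2\|vg\|_2$ for all $\tau>0$, and
\begin{equation}\label{global}
 \lim_{\tau\to\infty}I_\tau(u,v)=\int u\cdot(v\circ T)\,w\,d\mu_1 .
\end{equation}
In {\rm(c)}, we have $\sup_{\tau>0}I_\tau(1,1)<\infty$, and \eqref{global} holds for all $u,v$.
\end{prop}

\begin{proof}[Proof in settings {\rm(a)} and {\rm(b)}]
We first show that
\begin{equation}\label{L2}
 \|W_\tau\|_2\le\kappa\|uf\|_2 .
\end{equation}
In (a) this is Young's convolution inequality. In (b) it is a dual form of the known lower bound for the KL regularized cost that follows from its dynamic formulation (see \cite{CT}). We prove it directly by the integral maximum principle for the heat equation (see \cite{Gr}).

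By monotone convergence, we may assume that $u$ vanishes outside a nonempty bounded set $K$ on which $\vp$ is bounded. Let $h_t$ be the heat flow $\partial_th=\frac12\nabla\cdot\nabla h$ with $h_0=ufe^{\tau\vp}$. Then $W_\tau=\kappa e^{\tau\psi}h_{1/\tau}$. For $N>0$, set
\[
 \zeta_t(y)=\min\Big\{N,\ \inf_{x\in K}\Big(\frac{|y-x|^2}{2t}-\tau\vp(x)\Big)\Big\}.
\]
This truncated Hopf--Lax function is bounded and Lipschitz on $[t_0,1/\tau]\times\R^d$ for each $t_0>0$. It satisfies $\partial_t\zeta+\frac12|\nabla\zeta|^2=0$ almost everywhere. Integration by parts gives, for a.e.\ $t$,
\[
 \frac d{dt}\int h_t^2e^{2\zeta_t}dy=-\int|\nabla h_t+h_t\nabla\zeta_t|^2e^{2\zeta_t}dy\le0 .
\]
Since $\zeta_t\le-\tau\vp$ on $K$, we have
\[
 \|h_te^{\zeta_t}\|_2\le e^N\|h_t-h_0\|_2+\|uf\|_2\to\|uf\|_2\qquad(t\to0).
\]
On the other hand, $\zeta_{1/\tau}\ge\min\{N,\tau\psi\}$. Letting $N\to\infty$ proves \eqref{L2}. The bound on $I_\tau$ follows by the Cauchy--Schwarz inequality.

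The constant in \eqref{L2} leaves no room for concentration. Indeed, by Lemma \ref{lem;local},
\[
 J_\tau:=\frac{W_\tau\circ T}{\sqrt{g\circ T}}\to J:=\kappa u\sqrt f\qquad\mu_1\text{-a.e.},
\]
while
\[
 \int J_\tau^2\,d\mu_1=\int_{\{g>0\}}W_\tau^2\,dy\le\kappa^2\|uf\|_2^2=\int J^2d\mu_1 .
\]
Thus $\int(J_\tau-J)^2d\mu_1\le2\int J^2d\mu_1-2\int JJ_\tau\,d\mu_1$, and Fatou's lemma shows that $J_\tau\to J$ in $L^2(\mu_1)$. Pairing with $(v\sqrt g)\circ T\in L^2(\mu_1)$ gives \eqref{global}.
\end{proof}

In setting (c) we use Minty's coordinates. The Lipschitz parametrization below is due to McCann--Pass--Warren \cite{MPW}, and the quadratic growth along fibers is from \cite{CPT}. We add a blow-up argument which shows that degenerate points do not contribute.

\begin{proof}[Proof in setting {\rm(c)}]
We prove that
\begin{equation}\label{UI}
 \tau^{d/2}\int_{X_1\times X_2}e^{-\tau E(x,y)}\,1_B(y)\,dx\,dy
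\end{equation}
is bounded uniformly in $\tau$ and $B$, and tends to zero along any $\tau_n\to\infty$ and Borel sets $B_n$ with $|B_n|\to0$. This suffices. Indeed, $f$ and $g$ are bounded, and $\mu_2(B_n)\to0$ implies $|B_n\cap\{g>0\}|\to0$. So $(W_{\tau_n})$ is uniformly integrable under $\mu_2$ whenever $\tau_n\to\infty$. Then \eqref{global} follows from Lemma \ref{lem;local} and Vitali's theorem.

Cover $X_1\times X_2$ by finitely many products of closed balls, on each of which $\|D^2_{xy}c+\mathrm{Id}\|\le\frac14$ after a linear change of the variable $y$. It is enough to treat the intersection $K$ of one such product with $X_1\times X_2$. For $z,z'\in K$, the inequalities $E(x,y')\ge0$ and $E(x',y)\ge0$ give
\begin{equation}\label{minty}
 E(z)+E(z')\ge(x-x')\cdot\bar{\mathsf M}(y-y'),
\end{equation}
where $\bar{\mathsf M}$ is the average of $D^2_{xy}c$ over $[x,x']\times[y,y']$.

We integrate first over the fibers $K_\xi=\{z\in K:x+y=\xi\}$, which are empty for $\xi$ outside a bounded set. If $z'$ minimizes $E$ on $K_\xi$, then \eqref{minty} yields
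\begin{equation}\label{detach}
 E(z)\ge\tfrac38|x-x'|^2\qquad(z\in K_\xi).
\end{equation}
So the fiber integrals in \eqref{UI} are uniformly bounded, which proves the first claim. Denote them by $j_n(\xi)$ when $(\tau,B)=(\tau_n,B_n)$.

Let $\Sigma$ be the compact set of those $\xi$ for which $E$ has a zero in $K_\xi$. If $\xi\notin\Sigma$, then $j_n(\xi)\to0$. For two zeros $z,z'\in K$, \eqref{minty} gives $(x-x')\cdot(y-y')\ge-\frac14|x-x'||y-y'|$, and hence
\[
 |(x+y)-(x'+y')|^2\ge\tfrac34|z-z'|^2 .
\]
Thus, for $\xi\in\Sigma$, the zero in $K_\xi$ is $(\xi-Y(\xi),Y(\xi))$ with a Lipschitz map $Y$, which we extend to $\R^d$. Put $r_n=\tau_n^{-1/2}$ and $z_n=(\xi-Y(\xi)+r_nh,\,Y(\xi)-r_nh)$. Then
\[
 j_n(\xi)=\int_{\{h:\,z_n\in K\}}e^{-\tau_nE(z_n)}\,1_{B_n}(Y(\xi)-r_nh)\,dh ,
\]
and the integrand is at most $e^{-3|h|^2/8}$ by \eqref{detach}.

Let $\Sigma_1\subset\Sigma$ be the set where $DY$ exists and is invertible. By the area formula, $Y$ sends Lebesgue measure on $\Sigma_1$ to a finite absolutely continuous measure. So $\int_{\Sigma_1}1_{B_n}(Y(\xi)-r_nh)\,d\xi\to0$ for each $h$, and therefore $\int_{\Sigma_1}j_n\,d\xi\to0$.

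Almost every $\xi\in\Sigma\setminus\Sigma_1$ is a density point of $\Sigma$ at which $DY(\xi)$ exists and has a nontrivial kernel. For any $k$ in this kernel, choose $\xi_n\in\Sigma$ with $(\xi_n-\xi)/r_n\to k$. Then $Y(\xi_n)-Y(\xi)=o(r_n)$. Apply \eqref{minty} to $z_n$ and the zero in $K_{\xi_n}$. Along those $n$ for which $z_n\in K$, we get
\[
 \liminf_n\tau_nE(z_n)\ge(k-h)\cdot\mathsf Mh,\qquad
 \mathsf M=D^2_{xy}c(\xi-Y(\xi),Y(\xi)).
\]
We may replace $k\neq0$ by any real multiple of it. Hence the lower limit is $+\infty$ unless $h$ lies in the hyperplane $\{k\cdot\mathsf Mh=0\}$. So $j_n(\xi)\to0$. Bounded convergence on the complement of $\Sigma_1$ now gives $\int j_n\,d\xi\to0$.
\end{proof}

\subsection{The two-term expansion}
\begin{proof}[Proof of Theorem \ref{thm;exact}]
We have $0<w<\infty$ $\mu_1$-a.e. Also $\int w^\theta d\mu_1<\infty$: in (c) the weight is bounded, and in (a) and (b) the Cauchy--Schwarz inequality bounds the integral by $\kappa^\theta(\int f^{1+\theta}\int g^{1+\theta})^{1/2}$.

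If $s\le\alpha$, then $f,g\in L^2$, and Proposition \ref{prop;global} gives
\begin{equation}\label{laplace}
 \tau^\alpha\int e^{-\tau E}dP\to\int w\,d\mu_1 .
\end{equation}
For $s<\alpha$ it follows that $\mathcal I_s\le\int E^{-s}dP<\infty$, and Theorem \ref{thm;limit} finishes the proof.

Now let $s\ge\alpha$ and put
\[
 a_*=\Big(\frac{\Gamma(1+s-\alpha)}{\Gamma(1+s)}\,w\Big)^\theta,
\]
so that $\Lambda=\int a_*\,d\mu_1$. Note that $\theta(s-\alpha)=1-\theta$. We must show that $G\sim\Lambda\lm^\theta/(1-\theta)$ if $s>\alpha$, and that $G\sim\Lambda\lm\log(1/\lm)$ if $s=\alpha$.

\smallskip
\emph{Step 1: lower bound for $G$.} Fix $\eta>1$. Let $\hat a(x)$ be the least integer power of $\eta$ that is strictly larger than $a_*(x)$. By Lemma \ref{lem;local} and \eqref{abel} with $\nu=1+s$, for $\mu_1$-a.e.\ $x$,
\[
 \lm\int\big(\lm^\theta\hat a(x)+S(x,x')\big)^{-1-s}d\mu_1(x')\to\Big(\frac{a_*(x)}{\hat a(x)}\Big)^{1/\theta}<1\qquad(\lm\to0).
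\]
Let $B_N$ be the set of $x\in\Omega$ for which the left side is at most $1$ for all $\lm\le1/N$. These sets are Borel and increase to a set of full measure. Put $B_{N,i}=B_N\cap\{\hat a=\eta^i\}$.

For $\lm\le1/N$, apply Lemma \ref{lem;exchange} with $B=B_N$, $\bar S=S$ and $a=\lm^\theta\hat a$. Since $\Psi\ge0$,
\[
 G(\ep)\ge\sum_{i\in\mathbb Z}\int_{B_{N,i}}\Big[\lm\int_{B_{N,i}}\Psi\big(S(x,x'),\lm^\theta\eta^i\big)\,d\mu_1(x')\Big]d\mu_1(x).
\]
We use Lemma \ref{lem;local} with $u=1_{B_{N,i}}$, and \eqref{abel} with $\nu=1+s$ and $\nu=s$. If $s>\alpha$, then for a.e.\ $x\in B_{N,i}$ the bracket is asymptotic to
\[
 \lm^\theta\Big(1+\frac1{s-\alpha}\Big)a_*(x)^{1+s-\alpha}\,\hat a(x)^{\alpha-s}
 \ \ge\ \eta^{\alpha-s}\,\frac{a_*(x)}{1-\theta}\,\lm^\theta .
\]
If $s=\alpha$, it is asymptotic to $a_*(x)\lm\log(1/\lm)$. Fatou's lemma, followed by $N\to\infty$ and $\eta\downarrow1$, gives the required lower bounds.

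\smallskip
\emph{Step 2: upper bound for $s=\alpha$.} Apply Lemma \ref{lem;dual} to $(\vp-\lm,\psi)$. By \eqref{laplace} and \eqref{abel},
\[
 G(\ep)\le\lm+\frac\lm\alpha\int(\lm+E)^{-\alpha}dP\sim\Lambda\lm\log\frac1\lm .
\]

\smallskip
\emph{Step 3: upper bound for $s>\alpha$.} Fix $\eta>0$ and put
\[
 U=a_*+\eta(1+f^\theta)\in L^1(\mu_1),\qquad V=\eta g^\theta\in L^1(\mu_2).
\]
Apply Lemma \ref{lem;dual} to $(\vp-\lm^\theta U,\psi-\lm^\theta V)$, and use \eqref{gamma} with $\tau=t\lm^{-\theta}$. This gives
\[
 \frac{G(\ep)}{\lm^\theta}\le\int U\,d\mu_1+\int V\,d\mu_2
 +\frac1{\Gamma(1+s)}\int_0^\infty t^{s-\alpha-1}I_{t\lm^{-\theta}}(e^{-tU},e^{-tV})\,dt .
\]
In (c), the last integrand is at most a constant times $t^{s-\alpha-1}e^{-\eta t}$. In (a) and (b), the functions $fe^{-tU}$ and $ge^{-tV}$ are bounded and integrable, hence in $L^2$. Proposition \ref{prop;global} then bounds the integrand by
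\[
 \frac\kappa2\,t^{s-\alpha-1}\int\big(f^2e^{-2t\eta f^\theta}+g^2e^{-2t\eta g^\theta}\big)\,dx .
\]
The $t$-integral of this function is a constant times $\int(f^{1+\theta}+g^{1+\theta})\,dx$, because $2-\theta(s-\alpha)=1+\theta$. So dominated convergence applies in all three settings. By \eqref{global}, the last term in the bound for $G(\ep)/\lm^\theta$ tends to
\[
 \frac{\Gamma(s-\alpha)}{\Gamma(1+s)}\int(U+V\circ T)^{\alpha-s}\,w\,d\mu_1\le\frac{\Lambda}{s-\alpha},
\]
where we used $U+V\circ T\ge a_*$. Letting $\eta\to0$, we obtain
\[
 \limsup_{\ep\to0}\frac{G(\ep)}{\lm^\theta}\le\Lambda+\frac\Lambda{s-\alpha}=\frac\Lambda{1-\theta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor;cost}]
Theorem \ref{thm;exact} gives $G(t\ep)/G(\ep)\to t^\gamma$ for each $t>0$. Since $\frac\ep{1-q}H(\pi_\ep)=G(\ep)+\Delta(\pi_\ep)$, testing $G(t\ep)$ with $\pi_\ep$ yields
\[
 (t-1)\Delta(\pi_\ep)\le G(t\ep)-tG(\ep).
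\]
Divide by $(t-1)G(\ep)$ and let $\ep\to0$. The number $(t^\gamma-t)/(t-1)$ is then an upper bound for $\limsup\Delta(\pi_\ep)/G(\ep)$ if $t>1$, and a lower bound for $\liminf\Delta(\pi_\ep)/G(\ep)$ if $t<1$. It tends to $\gamma-1$ as $t\to1$.
\end{proof}

\section{Conclusions}
We have extended the convergence rate of Suguro--Yachimura to all $0<q<1$ (Theorem \ref{thm;rate}) and shown that each of its three regimes is sharp (Theorem \ref{thm;sharp}). The value converges at least at the rate $\ep$, without the logarithm of the KL case, as expected in \cite{SY}. The second term has an exact constant in settings (a)--(c) (Theorem \ref{thm;exact}). At and above the threshold, this constant is an integral along the optimal plan. Below the threshold, it depends on the duality gap over the whole product space (Theorem \ref{thm;limit}).

Some questions remain. We do not claim that the constants in Theorem \ref{thm;rate} or the factor $2^{-s}$ in Theorem \ref{thm;sharp} are best possible. Theorem \ref{thm;exact} does not cover degenerate costs, such as the Euclidean distance between different marginals; for these, our results give an exact constant only when $\mathcal I_s<\infty$. It would also be useful to have an expansion that is uniform in $q$ near the threshold.

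\begin{thebibliography}{99}
\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e, \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}, 2nd ed., Birkh\"auser, 2008.
\bibitem{BS} J.~Bresch and V.~Stein, \emph{Interpolating between optimal transport and KL regularized optimal transport using R\'enyi divergences}, arXiv:2404.18834.
\bibitem{CGN} C.~Cardoso-Perell\'o, A.~Gonz\'alez-Sanz and M.~Nutz, \emph{Sharp asymptotics for regularized optimal transport}, arXiv:2607.18191.
\bibitem{CDPS} G.~Carlier, V.~Duval, G.~Peyr\'e and B.~Schmitzer, \emph{Convergence of entropic schemes for optimal transport and gradient flows}, SIAM J. Math. Anal., 49 (2017).
\bibitem{CPT} G.~Carlier, P.~Pegon and L.~Tamanini, \emph{Convergence rate of general entropic optimal transport costs}, Calc. Var. Partial Differential Equations, 62 (2023).
\bibitem{CT} G.~Conforti and L.~Tamanini, \emph{A formula for the time derivative of the entropic cost and applications}, J. Funct. Anal., 280 (2021).
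\bibitem{Cu} M.~Cuturi, \emph{Sinkhorn distances: Lightspeed computation of optimal transport}, Adv. Neural Inf. Process. Syst., 26 (2013).
\bibitem{EN} S.~Eckstein and M.~Nutz, \emph{Convergence rates for regularized optimal transport via quantization}, Math. Oper. Res., 49 (2024); arXiv:2208.14391.
\bibitem{GGM} A.~Garriz-Molina, A.~Gonz\'alez-Sanz and G.~Mordant, \emph{Infinitesimal behavior of quadratically regularized optimal transport and its relation with the porous medium equation}, preprint, 2024.
\bibitem{Gr} A.~Grigor'yan, \emph{Integral maximum principle and its applications}, Proc. Roy. Soc. Edinburgh Sect. A, 124 (1994).
\bibitem{Ko} J.~Koml\'os, \emph{A generalization of a problem of Steinhaus}, Acta Math. Acad. Sci. Hungar., 18 (1967).
\bibitem{MS} H.~Malamut and M.~Sylvestre, \emph{Convergence rates of the regularized optimal transport: Disentangling suboptimality and entropy}, arXiv:2306.06940.
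\bibitem{MPW} R.~J.~McCann, B.~Pass and M.~Warren, \emph{Rectifiability of optimal transportation plans}, Canad. J. Math., 64 (2012).
\bibitem{MNPN} B.~Muzellec, R.~Nock, G.~Patrini and F.~Nielsen, \emph{Tsallis regularized optimal transport and ecological inference}, Proc. AAAI Conf. Artif. Intell., 31 (2017).
\bibitem{Pal} S.~Pal, \emph{On the difference between entropic cost and the optimal transport cost}, Ann. Appl. Probab., 34 (2024).
\bibitem{Si} M.~Sion, \emph{On general minimax theorems}, Pacific J. Math., 8 (1958).
\bibitem{SY} T.~Suguro and T.~Yachimura, \emph{Convergence rate of Tsallis entropic regularized optimal transport}, arXiv:2304.06616.
\bibitem{TG} D.~Terj\'ek and D.~Gonz\'alez-S\'anchez, \emph{Optimal transport with $f$-divergence regularization and generalized Sinkhorn algorithm}, arXiv:2105.14337.
\bibitem{Vi} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.
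\bibitem{Ya} J.~Yang, \emph{Sparsity and microscopic uniqueness in divergence-regularized quadratic optimal transport}, arXiv:2612.48914.
\end{thebibliography}

\end{document}
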